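\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{\bf Uniform Improvement and Admissibility of Random Projection Tests for Two-Sample Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hotelling's $T^2$ test applied after one random projection is an exact test of two Gaussian means in any dimension. Procedures that combine many projections are meant to improve on it. We determine when an improvement is possible at every alternative, with the level held fixed. With $n$ residual degrees of freedom, dimension $p$ and projection dimension $k$, the single projection test can be uniformly improved if and only if $k<\min(n,p)$. For $k\le\min(n,p)-2$ we construct a voting test with exact size and strictly larger power for every nonzero mean difference and every covariance matrix, in finite samples. For $k\approx n/2$, $p\gg n$ and bounded eigenvalues, it lowers the detectable squared distance from $p/n^{3/2}$ to the minimax order, at all sparsity levels simultaneously. For $k=n<p$ no improvement exists, although the test is randomized at almost every data set. This follows from a general principle: when $p>n$, a test is admissible as soon as it reduces to an admissible nonrandomized test on $n$-dimensional data. In particular, admissible tests are dense among all tests when $p>n$, in contrast with the classical theory for $p\le n$.
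\end{abstract}

\section{Introduction}

Comparing two mean vectors is among the oldest tasks of multivariate analysis, and in genomics it must be done with far more variables than subjects. Let $x_1,\ldots,x_{n_1}$ and $y_1,\ldots,y_{n_2}$ be independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ unknown. We test
\begin{equation}\label{eq:h0}
H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .
\end{equation}
Put $n=n_1+n_2-2$, $c=n_1n_2/(n_1+n_2)$ and $\delta=\mu_1-\mu_2$, and let $S$ be the pooled covariance matrix. Hotelling's statistic $c(\bar x-\bar y)^\top S^{-1}(\bar x-\bar y)$ exists only for $p\le n$. For larger $p$ one may replace $S$ by the identity \citep{BS,CQ}, add a ridge \citep{Li}, or maximize over coordinates \citep{CLX}.

\citet{LJW} draw a $k\times p$ matrix $P$ with independent standard normal entries, $1\le k\le\min(n,p)$, and use
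\begin{equation}\label{eq:T}
T_P^2=c\,(\bar x-\bar y)^\top P^\top(PSP^\top)^{-1}P(\bar x-\bar y).
\end{equation}
Under $H_0$, $(n-k+1)T_P^2/(nk)$ has the $F(k,n-k+1)$ law. We call the resulting level $\alpha$ test the \emph{single projection test} and denote it by $\varphi_k$. It is exact for every $\Sigma$ and it exploits correlation. The usual choice is $k=\lfloor n/2\rfloor$.

One projection discards most of the data, so several authors combine many. \citet{Thulin} averages statistics and calibrates by permutation. \citet{RAPTT} average $p$-values; the null law of that average depends on $\Sigma$ \citep{PRAPTT}. \citet{OPXQ} apply the Cauchy combination of \citet{LX} and show that its extreme null tail is Cauchy for fixed $n$. Tail approximations of this kind need not give the right size at a fixed level \citep{Ota}.

The gain in power is less well understood. \citet{OPXQ} prove consistency when $\|\delta\|^2\gg p/n^{3/2}$, which is also their condition for a single projection. Their comparison of the two tests, Proposition 3.1, rests on an assumption about conditional tail probabilities that they describe as difficult to verify. For sparse signals they add a power enhancement term \citep{FLY}, which raises the simulated size from $0.05$ to about $0.2$ in their smallest samples.

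The question behind this work is whether some test of level $\alpha$ is at least as powerful as $\varphi_k$ for all $\delta$ and $\Sigma$, and substantially more powerful for some. We answer it in three parts.

\begin{enumerate}
\item We construct a multiple projection test of size exactly $\alpha$ that is strictly more powerful than $\varphi_k$ at every alternative (Theorem~\ref{th:dom}). The result holds in finite samples, with no condition on $\Sigma$ and no resampling.

\item The gain is unbounded. With a quadratic score, the test has nontrivial power at $\|\delta\|^2\asymp\sqrt p/c$, and for $k=o(n)$ it matches the Chen--Qin power (Theorem~\ref{th:local}). With an exponential score, it attains the minimax separation rate at every sparsity level (Theorem~\ref{th:sparse}). This is power enhancement with no size distortion and no loss against $\varphi_k$.

\item The test $\varphi_k$ is admissible if and only if $k=\min(n,p)$ (Theorem~\ref{th:dich}). The case $k=n<p$ follows from a result about general tests: when $p>n$, a uniform improvement must already be visible on $n$-dimensional data (Theorem~\ref{th:trace}).
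\end{enumerate}

The separation rates in the second part are known \citep{Baraud,CCT}. What is new, to our knowledge, is that they can be reached while dominating $\varphi_k$ everywhere. The construction uses three existing devices. Testing for information left after regression on other variables goes back to \citet{Rao}. Ranking a mean contrast among reserved residual contrasts is used, for example, by \citet{Wang}. Our rejection rule divides a $p$-value by an independent e-value, as in \citet{IWR}.

The closest work to the third part is classical. \citet{Stein} and \citet{KS} proved that Hotelling's test is admissible for $p\le n$. In that range, the complete class theorems of \citet{Birnbaum} and \citet{MT} force an admissible test to have convex acceptance sections given the null sufficient statistic, and so to be nonrandomized almost everywhere. For $p>n$ the conditional law lives on the surface of an ellipsoid, and those theorems impose no restriction. Our proof borrows the treatment of the nuisance mean from \citet{KS}, and uses a change of variables of Blaschke--Petkantschin type.

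Section~\ref{sec:test} defines the test and gives its finite-sample properties. Section~\ref{sec:power} studies its asymptotic power, Section~\ref{sec:adm} treats admissibility, and Section~\ref{sec:concl} lists what remains open. Proofs are in the Appendix.

\section{The Voting Random Projection Test}\label{sec:test}

We take all projections from one larger projection of dimension $m$. Given the data in those $m$ dimensions, $\varphi_k$ is a coin toss with a known probability. The idea is to replace the random number behind this toss by a $p$-value computed from the unused part of the data.

\subsection{The test statistic}

\begin{condition}\label{c:normal}
The samples are independent and normal, with a common positive definite covariance matrix $\Sigma$.
\end{condition}

\begin{condition}\label{c:proj}
We have $1\le k<m<\min(n,p)$. The $m\times p$ matrix $P$ has independent standard normal entries, and $I_1,I_2,\ldots$ are uniformly random $k$-subsets of $\{1,\ldots,m\}$. All are independent of each other and of the data.
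\end{condition}

An orthogonal transformation of the observations gives independent vectors
\begin{equation}\label{eq:canon}
g\sim N_p(\nu,\Sigma),\qquad z_0\sim N_p(\theta,\Sigma),\qquad z_1,\ldots,z_n\sim N_p(0,\Sigma).
\end{equation}
Here $g$ is the scaled grand mean, $\nu$ is unrestricted, $z_0=\sqrt c\,(\bar x-\bar y)$, $\theta=\sqrt c\,\delta$ and $nS=\sum_{i=1}^nz_iz_i^\top$. Let $N=n+1$, let $Z$ be the $N\times p$ matrix with rows $z_0^\top,\ldots,z_n^\top$, and let $e_0=(1,0,\ldots,0)^\top\in\R^N$.

\emph{The vote.} Let $P_b$ consist of the rows of $P$ indexed by $I_b$, and let $p_b$ be the $p$-value of $T_{P_b}^2$. Each rule $p_b\le\alpha$ is a copy of $\varphi_k$. The share of $B$ projections that reject is
\[
A_B=\frac1B\sum_{b=1}^B\mathbf 1\{p_b\le\alpha\}.
\]

\emph{The residual $p$-value.} Put $Y=ZP^\top$. Let $\Pi$ be the orthogonal projection onto the column space of $Y$, and let $V=e_0^\top\Pi e_0$. Choose, as a function of $Y$, an orthonormal basis $Q\in\R^{N\times(N-m)}$ of the complement of that space, with first column $(I-\Pi)e_0/\sqrt{1-V}$. Denote the rows of $Q^\top Z$ by $w_0,\ldots,w_{n-m}$, and put $\ell=\lceil(n-m)/2\rceil$.

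A \emph{score} is an even, strictly convex function $H:\R^p\to\R$. It may depend on $P$, $Y$ and the rows $w_i$ with $i>\ell$. With $U$ an independent uniform variable on $(0,1)$, let
\[
p_*=\frac{\#\{1\le i\le\ell:H(w_i)>H(w_0)\}+U}{\ell+1}.
\]
The \emph{voting random projection test} (VRPT) rejects $H_0$ when
\begin{equation}\label{eq:rule}
p_*\le A_B .
\end{equation}
For $B=1$ this is $\varphi_k$.

\subsection{Exact size and uniform improvement}

\begin{theo}\label{th:dom}
Suppose Conditions~\ref{c:normal}--\ref{c:proj} hold. For every score, every $B\ge1$, every $\alpha\in(0,1)$ and every $\Sigma$:
\begin{enumerate}
\item[(i)] under $H_0$, $\Pp(p_*\le A_B)=\alpha$;
\item[(ii)] for every $\delta\ne0$, $\Pp(p_*\le A_B)\ge\Pp(p_1\le\alpha)$, with strict inequality if $B\ge2$.
\end{enumerate}
\end{theo}

Every lower bound on the power of the single projection test therefore holds for VRPT. This includes the bounds under strong correlation that motivate random projection.

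\section{Asymptotic Power Analysis}\label{sec:power}

We now measure the improvement. Some condition on $\Sigma$ is needed. As $\Sigma$ approaches a matrix of rank $k$ whose range contains $\delta$, all the $p_b$ coincide in the limit and the gain vanishes.

\begin{condition}\label{c:eig}
$\Sigma=\Sigma_0+\Lambda\Lambda^\top$, where the eigenvalues of $\Sigma_0$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$, and $\Lambda$ is an arbitrary $p\times r$ matrix with $r\ge0$.
\end{condition}

\begin{condition}\label{c:asy}
As $n\to\infty$, we have $k\to\infty$, $B\to\infty$, $p/n\to\infty$, $k/m\to\pi_k\in[0,1)$ and $m/n\to\pi_m\in[0,1)$. Moreover, $r=o(k)$ and $rp=o(m^2)$.
\end{condition}

The number of projections may grow arbitrarily slowly. The case $r=0$ is the eigenvalue condition of \citet{OPXQ} and puts no upper bound on $p$. The case $r=1$ includes the equicorrelated model of their simulations.

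\subsection{Dense alternatives}

Let $\Phi$ be the standard normal distribution function, let $\Phi(z_\alpha)=\alpha$, and put
\[
\eta=(1-\pi_m)\Big(\frac{1-\pi_k}{1-\pi_k^2\pi_m}\Big)^{1/2}.
\]

\begin{theo}\label{th:local}
Suppose Conditions~\ref{c:normal}--\ref{c:asy} hold, and take $H(w)=\|w\|^2$. If $\Lambda^\top\delta=0$ and $c\|\delta\|^2/(2\tr\Sigma_0^2)^{1/2}\to\tau<\infty$, then $\Pp(p_1\le\alpha)\to\alpha$, whereas
\[
\liminf_{n\to\infty}\Pp(p_*\le A_B)\ge\Phi(z_\alpha+\eta\tau).
\]
If $r=0$, the power of VRPT converges to the right-hand side.
\end{theo}

If $k=o(m)$ and $m=o(n)$, then $\eta=1$. For $r=0$ the limit is then the power of the tests of \citet{BS} and \citet{CQ}. For $\Sigma=I$ it is also the power of the chi-square test with known covariance. For $k\sim n/2$, the choice $m\sim5n/8$ gives $\eta=\sqrt3/8\approx0.22$. The rate is then optimal but the constant is not.

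\subsection{Power enhancement for sparse alternatives}

Let $\hat\sigma^2$ be the maximum over $j$ of the average of $w_{ij}^2$ over $\ell<i\le n-m$, and define
\begin{equation}\label{eq:score}
H(w)=\sum_{j=1}^p\exp\{w_j^2/(8\hat\sigma^2)\},
\end{equation}
where $w_j$ here denotes the $j$th coordinate of $w$. This is a score, so Theorem~\ref{th:dom} applies to it.

\begin{theo}\label{th:sparse}
Suppose Conditions~\ref{c:normal}--\ref{c:asy} hold with $r=0$, and $\log p=o(n)$. Let $\delta$ have at most $s$ nonzero coordinates, where $1\le s\le p$ may depend on $n$. If
\begin{equation}\label{eq:rate}
\frac{c\,\|\delta\|^2}{s\log(1+\sqrt p/s)}\to\infty,
\end{equation}
then the power of VRPT with the score \eqref{eq:score} tends to one.
\end{theo}

The test does not use $s$. Up to constants, the denominator in \eqref{eq:rate} is the minimax squared separation rate when $s$ and $\Sigma=I$ are known \citep{Baraud,CCT}. For comparable sample sizes, \eqref{eq:rate} reads $\|\delta\|^2\gg\sqrt p/n$ when $s=p$, and $\|\delta\|^2\gg(\log p)/n$ when $s$ is bounded.

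\section{Admissibility}\label{sec:adm}

In this section a test is a measurable function $\varphi(g,Z)\in[0,1]$, the probability of rejection after averaging over any external randomness. We work under Condition~\ref{c:normal}. A test $\psi$ is \emph{at least as good as} $\varphi$ if $\E\psi\le\E\varphi$ throughout $H_0$ and $\E\psi\ge\E\varphi$ throughout $H_1$. The test $\varphi$ is \emph{admissible} if every such $\psi$ has the same power function as $\varphi$. If $\E\varphi=\alpha$ throughout $H_0$, this says that no level $\alpha$ test is as powerful everywhere and more powerful somewhere.

\subsection{The trace of a test}

Let $p>n$ and $q=p-n$. Split off the first $n$ coordinates by writing $g=(g_1,g_2)$ and $Z=(Z_1,Z_2)$. For $C\in\R^{n\times q}$, the equation $Z_2=Z_1C$ places the rows of $Z$ in an $n$-dimensional subspace. We say that $\varphi$ has \emph{trace} $(\varphi^C)$ if, for almost every $(g,Z_1,C)$,
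\[
\varphi(g,Z_1,Z_2)\to\varphi^C(g_1,Z_1)\qquad\text{as }Z_2\to Z_1C .
\]
Each $\varphi^C$ is a test of \eqref{eq:h0} in dimension $n$. The trace records the behavior of $\varphi$ near a set that has probability zero under every parameter value.

\begin{theo}\label{th:trace}
Let $p>n$, and let $\varphi$ have trace $(\varphi^C)$.
\begin{enumerate}
\item[(i)] If $\psi$ has the same trace and is at least as good as $\varphi$, then $\psi$ and $\varphi$ have the same power function.
\item[(ii)] Suppose that, for almost every $C$, the test $\varphi^C$ is admissible in dimension $n$ and is a $\{0,1\}$-valued function of the sample means and pooled covariance matrix. Then $\varphi$ is admissible.
\end{enumerate}
\end{theo}

In part (ii) the competing tests are arbitrary and need not have a trace. The proof rests on a conservation identity, \eqref{eq:cons} below. It equates a weighted total of the power gained at nearly singular alternatives with a term that depends only on the trace. If the trace is unchanged, a gain at one such alternative must be paid for at another.

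\subsection{Consequences for projection tests}

\begin{theo}\label{th:dich}
Let $\alpha\in(0,1)$ and $1\le k\le\min(n,p)$. The single projection test $\varphi_k$ is admissible if and only if $k=\min(n,p)$.
\end{theo}

For $p>n$ we have $0<\varphi_n<1$ whenever $Z$ has rank $N$, because the normal to the column space of $ZP^\top$ then has a positive density on the sphere. So at almost every data set, the verdict depends on the projection drawn. Even so, no combination of projections, and no other use of the data, improves uniformly on $\varphi_n$.

\begin{proposition}\label{pr:dense}
Let $p>n$.
\begin{enumerate}
\item[(i)] Combine the $p$-values of finitely many Gaussian projections of dimension $n$ into a number between their minimum and maximum, and reject if it is at most $\alpha$. This test is admissible. The Cauchy combination is an example.
\item[(ii)] Let $\varphi$ be any test and $\eps>0$. The test equal to $\varphi$ on $\{\lambda_{\min}(ZZ^\top)>\eps\}$, and to $\varphi_n$ elsewhere, is admissible. If $\varphi$ has size exactly $\alpha$ throughout $H_0$, so does this test.
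\end{enumerate}
\end{proposition}

Since $ZZ^\top$ is almost surely nonsingular, part (ii) makes every test an almost sure limit of admissible tests. This includes the test that ignores the data and rejects with probability $\alpha$. Admissibility is thus a strong restriction for $p\le n$, and restricts nothing on well-conditioned data once $p\ge n+1$.

\section{Conclusion}\label{sec:concl}

Combining projections can give an exact test that beats the single projection test at every alternative and attains the minimax rates. A uniform improvement of some kind exists precisely when $k<\min(n,p)$. At $k=n<p$ it is ruled out by a principle that applies to all tests in high dimension.

Several questions remain. For $k$ proportional to $n$, we do not know whether a test dominating $\varphi_k$ can reach $\eta=1$. VRPT is still randomized, and we do not claim that it is admissible. The proof of Theorem~\ref{th:trace} uses covariance matrices with arbitrarily large condition number, so it says nothing about models in which that number is bounded. All results assume normality and a common covariance matrix. We report no simulations.

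\newpage
\appendix

\section{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$, $\prec$ for the semidefinite and definite orders. The letter $K$ denotes a finite constant that may change from line to line. A standard normal matrix has independent $N(0,1)$ entries. Define
\begin{gather*}
\Sigma_*=\Sigma-\Sigma P^\top(P\Sigma P^\top)^{-1}P\Sigma,\qquad
\theta_*=\theta-\Sigma P^\top(P\Sigma P^\top)^{-1}P\theta,\\
\Delta^2=\theta^\top P^\top(P\Sigma P^\top)^{-1}P\theta .
\end{gather*}
The range of $\Sigma_*$ is $\ker P$, which contains $\theta_*$. Let $\mathcal F$ be generated by $P$, $(I_b)$, $Y$ and $(w_i)_{i>\ell}$. Let $\Pi_b$ project onto the span of the columns of $Y$ indexed by $I_b$. Then
\[
V_b:=e_0^\top\Pi_be_0=T_{P_b}^2/(n+T_{P_b}^2).
\]

We use the following known results.
\begin{enumerate}
\item[(F1)] If $\xi$ is centered normal and $D$ is convex and symmetric, then $\Pp(\xi+a\in D)\le\Pp(\xi\in D)$ for every $a$ \citep{And}.
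\item[(F2)] For $p\le n$, the two-sample Hotelling test is admissible \citep{Stein,KS}.
\item[(F3)] For $a\ge b$, the singular values of an $a\times b$ standard normal matrix are within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ \citep[Theorem 6.1]{Wain}.
\item[(F4)] If $\xi\sim N(0,\Gamma)$, then $|\|\xi\|^2-\tr\Gamma|\le2(t\tr\Gamma^2)^{1/2}+2t\|\Gamma\|$ with probability at least $1-2e^{-t}$ \citep[Lemma 1]{LM}.
\item[(F5)] If $\xi\sim N(0,\Gamma)$ and $f$ is smooth, then $\operatorname{Var}f(\xi)\le\|\Gamma\|\,\E\|\nabla f(\xi)\|^2$. This is the Gaussian Poincar\'e inequality.
\end{enumerate}

\section{Technical details}

\subsection{Proof of Theorem~\ref{th:dom}}

\begin{proof}
Given $P$, the matrix $Z_*=Z-Y(P\Sigma P^\top)^{-1}P\Sigma$ is independent of $Y$. It has mean $e_0\theta_*^\top$ and independent normal rows with covariance $\Sigma_*$. Since $Q^\top Y=0$, we have $Q^\top Z=Q^\top Z_*$. Also $Q^\top e_0=(\sqrt{1-V},0,\ldots,0)^\top$, and $V<1$ almost surely. Hence, given $\mathcal F$, the vectors $w_0,\ldots,w_\ell$ are independent with
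\begin{equation}\label{eq:w}
w_0\sim N(\sqrt{1-V}\,\theta_*,\Sigma_*),\qquad w_1,\ldots,w_\ell\sim N(0,\Sigma_*),
\end{equation}
while $H$ and $A_B$ are fixed.

Under $H_0$, the values $H(w_0),\ldots,H(w_\ell)$ are conditionally independent and identically distributed. By strict convexity, ties have probability zero. So $p_*$ is uniform given $\mathcal F$, and $\Pp(p_*\le A_B)=\E A_B=\alpha$.

Under $H_1$, fix $t\in[0,1]$ and condition also on $U,w_1,\ldots,w_\ell$. Then $\{p_*>t\}=\{w_0\in D\}$, where $D=\{H<a\}$ for some $a\in[-\infty,\infty]$. This set is convex and symmetric. By (F1), centering $w_0$ can only increase its probability. After centering, $p_*$ is uniform given $\mathcal F$. Therefore
\begin{equation}\label{eq:unb}
\Pp(p_*\le t\mid\mathcal F)\ge t .
\end{equation}
Taking $t=A_B$ gives $\Pp(p_*\le A_B)\ge\E A_B=\Pp(p_1\le\alpha)$.

It remains to prove strictness. We have $\theta_*=0$ only if $\Sigma^{-1}\theta$ lies in the row space of $P$, which has probability zero because $m<p$. Let $0<t<1$. With positive probability $0\le t(\ell+1)-U<\ell$, and then $a$ is one of the values $H(w_i)>H(0)$. In that case $D$ is a bounded neighborhood of the origin.

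For $\xi\sim N(0,\Sigma_*)$, the function $\lambda\mapsto\Pp(\xi+\lambda\theta_*\in D)$ is even, log-concave and real analytic, and it tends to zero at infinity. If it took its maximum at some $\lambda\ne0$, it would be constant on an interval and hence everywhere. So \eqref{eq:unb} is strict for $0<t<1$.

Finally, $\Pp(0<A_B<1)>0$ when $B\ge2$. Indeed, suppose $j\in I_1\setminus I_2$. Take a matrix $Y$ of full column rank whose $j$th column is $e_0$ and whose other columns are orthogonal to $e_0$. It has $V_1=1$ and $V_2=0$. So $p_1\le\alpha<p_2$ almost everywhere in a neighborhood of it, and $Y$ has a positive density.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}

\subsubsection{Main argument}

\begin{proof}
Here $\|\theta\|^2=O(\sqrt p)$. Lemma~\ref{le:vote}(i) gives $\Pp(p_1\le\alpha)=\E A_B\to\E A_\infty=\alpha$.

Put $\sigma_p=(2\tr\Sigma_0^2)^{1/2}$ and $\tau_*=(1-V)\|\theta_*\|^2/\sigma_p$. By Lemma~\ref{le:res}, $V\to\pi_m$ in probability and $\tau_*\ge(1-\pi_m)\tau+o_p(1)$, with equality if $r=0$.

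Condition on $\mathcal F$ and use \eqref{eq:w}. By Lemma~\ref{le:res}(i) and the Lyapunov theorem, $(\|w_i\|^2-\tr\Sigma_*)/\sigma_p$ is asymptotically standard normal for $i\ge1$. For $i=0$ there are two further terms. One is $\tau_*$. The other is centered, with variance at most $4\tau_*\|\Sigma_*\|/\sigma_p=o_p(1)\tau_*$. Since $\ell\to\infty$, the empirical distribution function of the $\ell$ standardized reference values converges uniformly to $\Phi$ in probability. It follows that
\[
\Pp(p_*\le t\mid\mathcal F)=\Phi\{\Phi^{-1}(t)+\tau_*\}+o_p(1),
\]
uniformly for $t$ in compact subsets of $(0,1)$.

Now put $t=A_B$ and apply Lemma~\ref{le:vote}(i), noting that $0<A_\infty<1$. The lower limit of the power is at least
\[
\E\,\Phi\Big\{\frac{z_\alpha+\sqrt\rho\,\zeta}{\sqrt{1-\rho}}+(1-\pi_m)\tau\Big\}
=\Phi\{z_\alpha+\sqrt{1-\rho}\,(1-\pi_m)\tau\},
\]
and this is the limit when $r=0$. Finally, $1-\rho=(1-\pi_k)/(1-\pi_k^2\pi_m)$.
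\end{proof}

\subsubsection{Technical lemmas for Theorem~\ref{th:local}}

\begin{lemm}\label{le:res}
Under Conditions~\ref{c:normal}--\ref{c:asy}, the following hold.
\begin{enumerate}
\item[(i)] $\|\Sigma_*\|=o_p(\sqrt p)$ and $\tr\Sigma_*^2=\tr\Sigma_0^2+o_p(p)$.
\item[(ii)] $\E\Delta^2\le m\|\theta\|^2/(c_1p)$. Given $P$, the ratio $V/(1-V)$ has the law of $\chi^2_m(\Delta^2)/\chi^2_{N-m}$, with independent numerator and denominator.
\item[(iii)] If $\Lambda^\top\theta=0$, then $\|\theta_*\|\ge\|\theta\|-\sqrt{c_2}\,\Delta$. If $r=0$, then $\|\theta_*-\theta\|\le\sqrt{c_2}\,\Delta$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) If $r=0$, then $\|\Sigma_*\|\le c_2$. Otherwise, let the orthonormal columns of $O\in\R^{p\times r}$ span a space containing the range of $\Lambda$, and put $R=O(PO)^+P$. Then $(I-R)\Lambda=0$. For $z\sim N(0,\Sigma)$, the matrix $\Sigma_*$ is the error covariance of the best predictor of $z$ from $Pz$, and $Rz$ is another such predictor. Hence $\Sigma_*\preceq(I-R)\Sigma_0(I-R)^\top$. By (F3), $\|R\|^2=O_p(p/m)$, so $r\|\Sigma_*\|^2=O_p(rp^2/m^2)=o_p(p)$.

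In both cases $\Sigma_*\preceq\Sigma$, so at most $r$ eigenvalues of $\Sigma_*$ exceed $c_2$. Also $\Sigma_*-\Sigma_0$ has rank at most $m+r$. Interlacing gives
\[
|\tr\Sigma_*^2-\tr\Sigma_0^2|\le r\|\Sigma_*\|^2+(m+r)c_2^2=o_p(p).
\]

(ii) We have $c_1\Delta^2\le\theta^\top P^\top(PP^\top)^{-1}P\theta$, whose mean is $m\|\theta\|^2/p$. The second statement is the law of Hotelling's statistic in dimension $m$.

(iii) With $v=P^\top(P\Sigma P^\top)^{-1}P\theta$, we have $\theta-\theta_*=\Sigma_0v+\Lambda\Lambda^\top v$ and $\|\Sigma_0v\|^2\le c_2v^\top\Sigma v=c_2\Delta^2$. Project onto the orthogonal complement of the range of $\Lambda$.
\end{proof}

\begin{lemm}\label{le:vote}
Suppose Conditions~\ref{c:normal}--\ref{c:asy} hold. Let $\zeta\sim N(0,1)$ and
\[
\rho=\frac{\pi_k(1-\pi_k\pi_m)}{1-\pi_k^2\pi_m}<1,\qquad
A_\infty=\Phi\Big(\frac{z_\alpha+\sqrt\rho\,\zeta}{\sqrt{1-\rho}}\Big).
\]
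\begin{enumerate}
\item[(i)] If $\|\theta\|^2=O(\sqrt p)$, then $A_B\to A_\infty$ in distribution.
\item[(ii)] For every sequence of vectors $\theta$, $\lim_{\eps\downarrow0}\limsup_n\Pp(A_B\le\eps)=0$.
\end{enumerate}
\end{lemm}

\begin{proof}
\emph{Step 1: overlap of two projections.} We show that under $H_0$, for $a\ne b$,
\begin{equation}\label{eq:overlap}
\frac{\tr\Pi_a\Pi_b-k^2/N}{k(1-k/N)}\to\rho\quad\text{in probability}.
\end{equation}
We may write $Y$ as $G(P\Sigma_0P^\top)^{1/2}$ plus a matrix of rank at most $r$, where $G$ is $N\times m$ standard normal. Deleting the second term changes each $\Pi_b$ by a matrix of rank at most $2r$ and norm at most one. It therefore changes the trace by $O(r)=o(k)$.

Apply (F4) with $t=3m$ to the points of a $1/4$-net of the unit sphere of $\R^m$, of size at most $9^m$. Since $m=o(p)$, this gives $\|P\Sigma_0P^\top/\tr\Sigma_0-I\|=o_p(1)$. By (F3), the condition number of $G$ is $O_p(1)$. So replacing $G(P\Sigma_0P^\top)^{1/2}$ by $G$ changes each $\Pi_b$ by $o_p(1)$ in norm, and the trace by $o_p(k)$. We may thus take $Y=G$.

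The number $j=|I_a\cap I_b|$ has mean $k^2/m$ and variance at most $k$. After removing the span of the $j$ common columns, we are left with two independent uniform subspaces of dimension $k-j$ in a space of dimension $N-j$. The trace of the product of their projections is a sum of $k-j$ beta variables, each with mean $(k-j)/(N-j)$ and variance $O(1/N)$. Hence
\[
\tr\Pi_a\Pi_b-\frac{k^2}N=j+\frac{(k-j)^2}{N-j}-\frac{k^2}N+o_p(k)=\frac{j(N-k)^2}{N(N-j)}+o_p(k),
\]
which gives \eqref{eq:overlap}.

\emph{Step 2: joint limit under $H_0$.} Put $\sigma_k^2=2k(1-k/N)$, $W_b=(NV_b-k)/\sigma_k$ and $D_b=(\Pi_b-kI/N)/\sigma_k$. The null law of $Z$ is invariant under left rotations. So $(W_b)$ has the law of $(N\xi^\top D_b\xi/\|\xi\|^2)$, where $\xi\sim N(0,I_N)$ is independent of $(D_b)$.

A fixed linear combination $D$ of the $D_b$ has trace zero and norm $O(k^{-1/2})$. The conditional characteristic function of $\xi^\top D\xi$ is therefore $\exp(-t^2\tr D^2)+o(1)$. By \eqref{eq:overlap}, for each fixed $L$,
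\begin{equation}\label{eq:joint}
(W_b)_{b\le L}\to(\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\zeta_b)_{b\le L}\quad\text{in distribution},
\end{equation}
where $\zeta,\zeta_1,\ldots,\zeta_L$ are independent standard normals. In particular, the critical value for $W_b$ tends to $-z_\alpha$.

\emph{Step 3: local alternatives.} Given $P_b$, we can write $T_{P_b}^2/n=(\xi+a)^\top R^{-1}(\xi+a)$. Here $\xi\sim N(0,I_k)$, $R$ is an independent standard Wishart matrix with $n$ degrees of freedom, and $a=(P_b\Sigma P_b^\top)^{-1/2}P_b\theta$. As in Lemma~\ref{le:res}(ii), $\|a\|^2=O_p(k/\sqrt p)$. By (F3), $\|R^{-1}\|=O_p(1/n)$. Replacing $z_0$ by $z_0-\theta$ thus changes $V_b$ by $O_p\{(\|a\|+\|a\|^2)/n\}=o_p(\sqrt k/n)$. So \eqref{eq:joint} still holds.

\emph{Step 4: the vote.} Let $\bar A=\Pp(p_1\le\alpha\mid Y)$. Given $Y$, the $p_b$ are independent and identically distributed. Hence
\[
\E(1-\bar A)^L=\Pp(p_1>\alpha,\ldots,p_L>\alpha),\qquad\E(A_B-\bar A)^2\le\frac1{4B}.
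\]
By \eqref{eq:joint}, the first quantity tends to $\E(1-A_\infty)^L$ for every $L$. This proves (i).

For (ii), condition on $S$ and the projections. The event $\{p_1>\alpha,\ldots,p_L>\alpha\}$ is then a convex symmetric set of values of $z_0$, so by (F1) its probability is largest at $\theta=0$. For $L\ge2$ we have $(1-1/L)^L\ge1/4$, and therefore
\[
\limsup_n\Pp\{A_B\le1/(2L)\}\le\limsup_n\Pp(\bar A\le1/L)\le4\,\E(1-A_\infty)^L .
\]
The right-hand side tends to zero as $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sparse}}

\begin{proof}
By Lemma~\ref{le:vote}(ii), it suffices to show that $p_*\to0$ in probability. Since $\E p_*\le\Pp\{H(w_1)>H(w_0)\}+1/\ell$, we bound this probability.

Let $\sigma_*^2=\max_j(\Sigma_*)_{jj}$. We have $\tr\Sigma_*\ge c_1p-c_2m$, so $c_1/2\le\sigma_*^2\le c_2$ for large $n$. By (F4), a union bound and $\log p=o(n)$, the event $0.9\le\hat\sigma^2/\sigma_*^2\le1.1$ has probability tending to one. We work on this event, conditionally on $\mathcal F$.

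Write $w_0/\hat\sigma=\xi+a$ and $w_1/\hat\sigma=\xi'$, where $a=\sqrt{1-V}\,\theta_*/\hat\sigma$. The vectors $\xi$ and $\xi'$ are centered normal. Their common covariance matrix has bounded norm and diagonal entries at most $10/9$.

Let $f(x)=e^{x^2/8}$, so that $f''\ge f/4$. For real $x$ and $y$, the set of $t\in[0,1/2]$ with $|x+ty|\ge|y|/8$ has length at least $1/4$. Thus
\[
f(x+y)-f(x)-f'(x)y=y^2\int_0^1(1-t)f''(x+ty)\,dt\ge\frac{y^2e^{y^2/512}}{32}.
\]
With $\Psi=\sum_ja_j^2e^{a_j^2/512}$, we obtain
\[
H(w_0)-H(w_1)\ge\frac\Psi{32}+\sum_j\{f(\xi_j)-f(\xi_j')\}+\sum_ja_jf'(\xi_j).
\]
Both sums are centered. Since $10/9<2$, the moments $\E f'(\xi_j)^2$ and $\E f''(\xi_j)^2$ are bounded. By (F5), the variances of the sums are at most $Kp$ and $K\|a\|^2\le K\Psi$. Chebyshev's inequality gives
\[
\Pp\{H(w_1)>H(w_0)\mid\mathcal F\}\le K(p+\Psi)/\Psi^2 .
\]
It remains to show that $\Psi/\sqrt p\to\infty$ in probability.

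Let $\mathcal S$ be a set of size $s$ containing the support of $\theta$, and put $E=\sum_{j\in\mathcal S}a_j^2$. By Lemma~\ref{le:res}, $\|\theta_*-\theta\|=o_p(\|\theta\|)$ and $1/(1-V)=O_p(1+\|\theta\|^2/p)$. Hence $\min(\|\theta\|^2,p)/E=O_p(1)$.

Put $x=\sqrt p/s$. By \eqref{eq:rate} and the bound $s\log(1+x)\le\sqrt p$, the ratio $M=E/\{s\log(1+x)\}$ tends to infinity in probability. When $M\ge512$, Jensen's inequality for $t\mapsto te^{t/512}$ yields
\[
\Psi\ge E\,e^{E/(512s)}\ge Ms(1+x)\log(1+x)\ge Msx=M\sqrt p .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:trace}}

For almost every $Z_1$ there is a unique unit vector $u=u(Z_1)\in\R^N$ that is orthogonal to the columns of $Z_1$ and has $u_0=e_0^\top u>0$. We can then write, uniquely,
\begin{equation}\label{eq:chart}
Z_2=Z_1C+u\omega^\top,\qquad C\in\R^{n\times q},\quad\omega\in\R^q .
\end{equation}
For a bounded function $f$ of $Z$, define
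\[
f^{(\eps)}(Z_1,C,\omega)=f(Z_1,Z_1C+\eps u\omega^\top).
\]
The same notation applies to functions that also depend on $g$. Weak-$*$ convergence refers to $L^\infty$ of Lebesgue measure.

We use the following fact twice. If a random vector has a conditional density, and we translate it by $\eps$ times a function of the conditioning variables, then the joint law converges in total variation as $\eps\to0$. This follows from continuity of translation in $L^1$.

\subsubsection{Main argument}

\begin{proof}
Let $\psi$ be at least as good as $\varphi$, and put $h=\psi-\varphi$. Power functions are continuous, so
\begin{equation}\label{eq:h}
\E h\ge0\ \text{ for all }(\nu,\theta,\Sigma),\qquad\E h=0\ \text{ if }\theta=0 .
\end{equation}

\emph{Step 1: $h^{(\eps)}\to0$ weak-$*$ along a sequence $\eps\downarrow0$.} In case (i) the convergence holds almost everywhere, by the definition of the trace.

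In case (ii), choose a sequence along which $h^{(\eps)}$ has a weak-$*$ limit $h^*(g,Z_1,C,\omega)$. Since $\varphi^{(\eps)}\to\varphi^C$ almost everywhere, we have $0\le\varphi^C+h^*\le1$. As $\varphi^C$ takes only the values $0$ and $1$,
\begin{equation}\label{eq:sign}
|h^*|=(1-2\varphi^C)\,h^* .
\end{equation}

Draw $(g_1,Z_1)$ from the $n$-dimensional model \eqref{eq:canon} with parameters $(\nu_1,\theta_1,\Gamma)$. Independently, draw $C_0$ from a probability density $\chi$, and take standard normal $\Xi\in\R^{N\times q}$ and $\xi\in\R^q$. Set
\[
Z_2=Z_1C_0+\eps\Xi,\qquad g_2=C_0^\top g_1+\xi .
\]
Write $\xi=\eps\xi'+(1-\eps^2)^{1/2}\xi''$ with $\xi',\xi''$ independent standard normal. Given $(C_0,\xi'')$, the pair $(g,Z)$ follows the $p$-dimensional model, with a positive definite covariance matrix and $\theta=(\theta_1,C_0^\top\theta_1)$. By \eqref{eq:h}, $\E h\ge0$ under this mixture, with equality if $\theta_1=0$.

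In the coordinates \eqref{eq:chart}, we have $C=C_0+\eps Z_1^+\Xi$ and $\omega/\eps=\Xi^\top u$. The latter vector is standard normal and independent of $(g,Z_1,C_0)$. Given $(g_1,Z_1,\Xi)$, the pair $(C_0,g_2)$ has a density. So the law of $(g,Z_1,C,\omega/\eps)$ converges in total variation to that of $(g,Z_1,C_0,\Xi^\top u)$. Define
\[
h^C(g_1,Z_1)=\E\,h^*\big((g_1,C^\top g_1+\xi),Z_1,C,\tilde\xi\big),
\]
where the mean is over independent standard normal $\xi,\tilde\xi\in\R^q$. Passing to the limit gives
\[
\int\chi(C)\,\E_{\nu_1,\theta_1,\Gamma}\,h^C\,dC\ge0,\qquad\text{with equality if }\theta_1=0 .
\]

The density $\chi$ is arbitrary. Using countable dense sets of null and alternative parameters, and continuity, we find that for almost every $C$ the test $\varphi^C+h^C$ is at least as good as $\varphi^C$. By admissibility, $\E h^C=0$ at all parameters. The sample means and pooled covariance matrix form a complete sufficient statistic, and $\varphi^C$ is a function of it. Hence $\E\{(1-2\varphi^C)h^C\}=0$. By \eqref{eq:sign}, $h^*=0$ almost everywhere.

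\emph{Step 2: removing the grand mean.} For $a\in\R^p$, put $h_a(Z)=\E h(a+\sqrt2\,\xi,Z)$, where now $\xi\sim N(0,I_p)$. If $\Sigma\prec2I$, drawing $\nu$ from $N(a,2I-\Sigma)$ makes $g\sim N(a,2I)$, independently of $Z$. So \eqref{eq:h} gives $\E_{\theta,\Sigma}h_a\ge0$ for all such $\Sigma$, with equality at $\theta=0$. By Step 1, $h_a^{(\eps)}\to0$ weak-$*$.

Let a bar denote the average over orthogonal transformations of rows $1,\ldots,n$ of $Z$. Lemma~\ref{le:cons} shows that $\bar h_a=0$ almost everywhere, for every $a$. The normal location family is complete, so $\bar h=0$ almost everywhere. These transformations preserve every law in the model. Thus $\E h=\E\bar h=0$ at all parameters, which proves both parts.
\end{proof}

\subsubsection{Technical lemma for Theorem~\ref{th:trace}}

\begin{lemm}\label{le:cons}
Let $p>n$, and let $f$ be a bounded measurable function of $Z$. Suppose that $\E_{\theta,\Sigma}f\ge0$ for all $\theta$ and all $0\prec\Sigma\prec2I$, with equality when $\theta=0$. If $f^{(\eps)}\to0$ weak-$*$ along a sequence $\eps\downarrow0$, then $\bar f=0$ almost everywhere.
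\end{lemm}

\begin{proof}
For symmetric $\Omega\succ I_p$, define the infinite measure
\[
\mathfrak m_\Omega(dZ)=\det(ZZ^\top)^{-q/2}\exp\{-\tr(Z\Omega Z^\top)/2\}\,dZ .
\]
Its density depends only on $Z^\top Z$, like a null density. We will show that it is also a mixture of limits of alternatives, and then compare the two descriptions.

\emph{Step 1: the null constraint.} Consider the image of the finite signed measure $f(Z)e^{-\tr(Z^\top Z)/2}dZ$ under $Z\mapsto Z^\top Z$. Its Laplace transform vanishes near the origin, because $\E_{0,\Sigma}f=0$ for $\Sigma$ near $I$. So this image is zero. Consequently
\begin{equation}\label{eq:null}
\int_{\mathcal A}f\,d\mathfrak m_\Omega=0
\end{equation}
for every set $\mathcal A$ that is determined by $Z^\top Z$ and has finite measure.

\emph{Step 2: a product structure.} For almost every $Z_1$, the $N\times N$ matrix $D=(e_0,Z_1)$ is invertible. Then $Z_2=e_0d^\top+Z_1C'$ for unique $d\in\R^q$ and $C'\in\R^{n\times q}$. Equivalently,
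\[
Z=DM,\qquad M=\begin{pmatrix}0&d^\top\\ I_n&C'\end{pmatrix}.
\]
Write $dM$ for Lebesgue measure in $(d,C')$. We have $dZ=|\det D|^q\,dZ_1\,dM$ and $\det(ZZ^\top)=(\det D)^2\det(MM^\top)$. The powers of $\det D$ cancel:
\begin{equation}\label{eq:prod}
\det(ZZ^\top)^{-q/2}\,dZ=\det(MM^\top)^{-q/2}\,dZ_1\,dM .
\end{equation}

\emph{Step 3: positivity for each $M$.} Define
\[
J(M,\Omega)=\int f(DM)\exp\{-\tr(DM\Omega M^\top D^\top)/2\}\,dZ_1 .
\]
We claim that, for almost every $M$, $J(M,\Omega)\ge0$ for all $\Omega\succ I$.

Put $L=(I_n,C')$. Let $Z_1$ have mean $e_0\theta_1^\top$ and independent normal rows with covariance $\Gamma\succ0$. With $\Xi$ standard normal, the matrix $Z=DM+(0,\eps\Xi)$ follows our model with
\[
\theta=L^\top\theta_1+(0,d),\qquad\Sigma=L^\top\Gamma L+\eps^2\operatorname{diag}(0,I_q)\succ0 .
\]
Draw $M$ from a density $\chi$ with compact support in the open set $\{L^\top\Gamma L\prec2I\}$. For small $\eps$, we have $\E f(Z)\ge0$ under the resulting mixture. Given $(Z_1,\Xi)$, the noise translates $(d^\top;C')$ by $\eps D^{-1}\Xi$. Letting $\eps\to0$ gives
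\[
\int\chi(M)\,\E_{\theta_1,\Gamma}f(DM)\,dM\ge0 .
\]
Now vary $\chi$, and use a countable dense set of pairs $(\theta_1,\Gamma)$ and continuity. For almost every $M$, we obtain $\E_{\theta_1,\Gamma}f(DM)\ge0$ whenever $L^\top\Gamma L\prec2I$.

As a function of $Z_1$, the weight in $J(M,\Omega)$ is proportional to one of these normal densities, with $\Gamma=(L\Omega L^\top)^{-1}$. For this choice $L^\top\Gamma L\preceq\Omega^{-1}\prec I$. The claim follows.

\emph{Step 4: the mass near rank $n$.} The calculation of Step 2, with $u$ in place of $e_0$, gives in the coordinates \eqref{eq:chart}
\begin{gather*}
\det(ZZ^\top)^{-q/2}dZ=\kappa(C,\omega)\,dZ_1\,dC\,d\omega,\\
\kappa(C,\omega)=\{\det(I+CC^\top)\ \omega^\top(I+C^\top C)^{-1}\omega\}^{-q/2}.
\end{gather*}
The measure $\kappa(C,\omega)\,d\omega$ is invariant under scaling of $\omega$. Put
\[
\gamma(Z_1,C)=\exp[-\tr\{Z_1(I+CC^\top)Z_1^\top\}/2].
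\]
Since $\Omega\succ I$ and $u^\top Z_1=0$,
\begin{equation}\label{eq:bound}
\exp\{-\tr(Z\Omega Z^\top)/2\}\le\gamma(Z_1,C)\,e^{-\|\omega\|^2/2}.
\end{equation}

We compute the image of $\gamma\kappa\,dZ_1\,dC\,d\omega$ under the map to $(u,t)$, where $t=\|\omega\|$. Integrating $\kappa$ over the direction of $\omega$ gives a constant times $\det(I+CC^\top)^{(1-q)/2}\,dt/t$. The substitution $Z_1=G(I+CC^\top)^{-1/2}$ leaves $u$ unchanged, gives $G$ the standard normal weight, and contributes $\det(I+CC^\top)^{-N/2}$. What remains is $\int\det(I+CC^\top)^{-p/2}dC$. This is finite, since the integrand is proportional to the density of $G_1^{-1}G_2$ for independent standard normal $G_1\in\R^{n\times n}$ and $G_2\in\R^{n\times q}$.

The image is therefore a finite multiple of the product of $dt/t$ and the uniform law of $u$ on a hemisphere. By \eqref{eq:bound}, $\mathfrak m_\Omega\{\|\omega\|>\eps\}<\infty$. Moreover, for every $\eps>0$,
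\begin{equation}\label{eq:shell}
\int\mathbf 1\{\eps u_0<\|\omega\|\le\eps\}\,\gamma\kappa\,dZ_1\,dC\,d\omega=K\,\E\log(1/u_0)<\infty .
\end{equation}

\emph{Step 5: the conservation identity.} The two coordinate systems are linked by $\omega=Z_2^\top u=u_0d$. Hence
\[
\{\|d\|>\eps\}=\{\|\omega\|>\eps\}\cup\{\eps u_0<\|\omega\|\le\eps\}.
\]
The two sets on the right are disjoint and have finite measure by Step 4. The first is determined by $Z^\top Z$, because $\omega\omega^\top=Z_2^\top Z_2-Z_2^\top Z_1(Z_1^\top Z_1)^{-1}Z_1^\top Z_2$. By \eqref{eq:null}, \eqref{eq:prod} and Fubini's theorem,
\begin{equation}\label{eq:cons}
\int_{\|d\|>\eps}J(M,\Omega)\det(MM^\top)^{-q/2}\,dM=\int_{\eps u_0<\|\omega\|\le\eps}f\,d\mathfrak m_\Omega .
\end{equation}
Rescale $\omega$ by $\eps$, and put $Z^{(\eps)}=(Z_1,Z_1C+\eps u\omega^\top)$. The right-hand side becomes
\[
\int f^{(\eps)}\,\mathbf 1\{u_0<\|\omega\|\le1\}\,\kappa\,\exp\{-\tr(Z^{(\eps)}\Omega Z^{(\eps)\top})/2\}\,dZ_1\,dC\,d\omega .
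\]
The factor multiplying $f^{(\eps)}$ converges pointwise as $\eps\to0$. By \eqref{eq:bound} and \eqref{eq:shell}, it converges in $L^1$. So the integral tends to zero along the given sequence. The integrand on the left of \eqref{eq:cons} is nonnegative by Step 3. By monotone convergence, $J(M,\Omega)=0$ for almost every $M$.

\emph{Step 6: conclusion.} By separability and continuity in $\Omega$, almost every $M$ satisfies $J(M,\Omega)=0$ for all $\Omega\succ I$. When $d\ne0$, the matrix $M$ has full row rank, so $M\Omega M^\top$ ranges over an open set of symmetric matrices. By uniqueness of Laplace transforms, $f(DM)$ has conditional mean zero given $D^\top D$ when $Z_1$ is standard normal.

The matrix $D^\top D$ is a maximal invariant of $Z_1$ under orthogonal transformations of rows $1,\ldots,n$. These transformations fix $e_0$, and so leave $M$ unchanged. The conditional mean is therefore $\bar f(DM)$, and $\bar f=0$ almost everywhere.
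\end{proof}

\subsection{Proof of Theorem~\ref{th:dich}}

\begin{proof}
\emph{The case $k=p\le n$.} Here $\varphi_k$ is Hotelling's test, which is admissible by (F2).

\emph{The case $k=n<p$.} Fix $(Z_1,C)$ such that rows $1,\ldots,n$ of $Z_1$ are linearly independent. For almost every $n\times p$ matrix $P$, the matrix $(I_n,C)P^\top$ is invertible. As $Z_2\to Z_1C$, we have $ZP^\top\to Z_1(I_n,C)P^\top$. Hotelling's statistic is continuous there and invariant under invertible linear maps. So $T_P^2$ tends to the Hotelling statistic of $Z_1$. By dominated convergence, the trace of $\varphi_n$ is Hotelling's test in dimension $n$. Now apply (F2) and Theorem~\ref{th:trace}(ii).

\emph{The case $k<\min(n,p)$.} For $k\le\min(n,p)-2$ we could use Theorem~\ref{th:dom}. The following argument covers the whole range.

Let $P$ be $(k+1)\times p$ standard normal. Let $O$ be an independent, uniformly distributed $k\times(k+1)$ matrix with orthonormal rows. Then $OP$ is standard normal and generates $\varphi_k$. Put
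\[
Y=ZP^\top,\qquad R=Y^\top Y,\qquad v=R^{-1/2}Y^\top e_0 .
\]
The test rejects when $\|v\|^2-(v^\top o)^2>v_\alpha$. Here $v_\alpha\in(0,1)$ is a constant, and $o$ is a unit vector spanning $R^{-1/2}\ker O$. Given $Y$, the direction of $o$ has a positive density.

Let $\bar A(R,v)$ be the conditional probability of rejection. If $\|v\|^2>v_\alpha$, the statistic lies strictly above $v_\alpha$ with positive probability, and strictly below it with positive probability. Both probabilities are lower semicontinuous in $(R,v)$. Fix $v_\alpha<t_1<t_3<1$. By compactness, there is $\eps_0>0$ such that $\eps_0\le\bar A\le1-\eps_0$ on $\{I\preceq R\preceq2I,\ t_1\le\|v\|^2\le t_3\}$.

Under $H_0$ and given $P$, the variables $R$, $\|v\|$ and $v/\|v\|$ are independent. The direction is uniform, and $\|v\|^2$ has the beta law with parameters $(k+1)/2$ and $(n-k)/2$. Choose $t_2$ so that $[t_1,t_2]$ and $(t_2,t_3]$ have equal probability under this law. Then
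\[
\psi=\bar A+\eps_0\,\mathbf 1\{I\preceq R\preceq2I\}\big(\mathbf 1\{t_2<\|v\|^2\le t_3\}-\mathbf 1\{t_1\le\|v\|^2\le t_2\}\big)
\]
takes values in $[0,1]$ and has size exactly $\alpha$.

Under an alternative, the likelihood ratio of $Y$ against the null with the same $\Sigma$ is proportional to $\exp(a^\top R^{1/2}v)$. Here $a=(P\Sigma P^\top)^{-1}P\theta$ is almost surely nonzero. The average of this ratio over the direction of $v$ is strictly increasing in $\|v\|$. So the added term has positive mean, and $\psi$ is strictly more powerful than $\varphi_k$ at every alternative.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:dense}}

\begin{proof}
(i) As in the case $k=n<p$ above, every projected $p$-value tends to the Hotelling $p$-value of $Z_1$ as $Z_2\to Z_1C$. So does the combined value. The trace is therefore Hotelling's test, and Theorem~\ref{th:trace}(ii) applies.

(ii) As $Z_2\to Z_1C$, we have $\lambda_{\min}(ZZ^\top)\to0$. The modified test thus has the same trace as $\varphi_n$, and is admissible by Theorem~\ref{th:trace}(ii).

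Under $H_0$, the statistic $(g,Z^\top Z)$ is complete and sufficient, since the null laws form an exponential family with an open natural parameter set. If $\varphi$ has size exactly $\alpha$ throughout $H_0$, then $\varphi$ and $\varphi_n$ both have conditional mean $\alpha$ given this statistic. The event $\{\lambda_{\min}(ZZ^\top)>\eps\}$ is determined by $Z^\top Z$. So the modified test also has size exactly $\alpha$.
\end{proof}

\end{document}
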